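# Mid-$p$ confidence intervals are locally correct: A finite-sample guarantee for proportions, rates and odds ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mid-$p$ method is widely recommended for discrete data, although its coverage can fall below the nominal level. The usual defence is that shortfalls are offset by excesses at neighbouring parameter values. Garthwaite, Moustafa and Elfadaly made this precise: a method is *locally correct* if its average coverage between consecutive confidence limits is never below the nominal level. They verified the property by computer for mid-$p$ intervals for one binomial proportion with at most 200 trials.

We prove that mid-$p$ intervals with a two-sided level of 95% or more are locally correct in every exponential family whose statistic is a sum of independent Bernoulli variables. This includes binomial and Poisson samples, and conditional inference for an odds ratio or rate ratio, with any number of strata and any margins. The result holds on the natural, variance-stabilising and mean scales. The excess average coverage is at most an explicit constant divided by the variance of the statistic. The guarantee does not extend to the 90% level, nor to all log-concave families.

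## 1. Introduction

Exact equal-tail confidence intervals for discrete data are conservative. A standard remedy is the mid-$p$ method of Lancaster (1961), which counts only half the probability of the observed outcome in each tail. It has been recommended for proportions (Newcombe, 1998), ratios of Poisson means (Cousins et al., 2010), the common odds ratio of several $2\times2$ tables (Mehta and Walsh, 1992) and discrete data generally (Berry and Armitage, 1995; Agresti and Gottard, 2007).

These recommendations rest largely on numerical work. A one-sided mid-$p$ interval with nominal error $\alpha$ can have an actual error arbitrarily close to $2\alpha$. Mid-$p$ values have decision-theoretic optimality properties (Hwang and Yang, 2001), and they are dominated by a uniform variable in the convex order (Rubin-Delanchy et al., 2019). The convex order controls an average over significance levels. Neither result says in what sense a particular 95% interval attains 95%.

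Garthwaite et al. (2021) proposed a sense in which it might. The coverage of a one-sided interval follows a saw-tooth, with a jump at each possible confidence limit. They require the average coverage over each tooth to reach the nominal level, and call the resulting intervals *locally correct confidence* (LCC) *intervals*. By treating each sample size separately, they showed that binomial mid-$p$ intervals are LCC intervals when $n\le200$ and $0.0001<\alpha<0.1$. Gillibert et al. (2021) studied a different local average numerically, also for the binomial.

Case-by-case computation cannot settle the matter for stratified tables, where the distribution depends on every margin of every table. Nor does the property follow from convexity alone. For a Poisson mean with $\alpha=0.025$, the errors at the two ends of the first tooth are $0.05$ and $0.0072$, and their mean exceeds $\alpha$.

In this paper we prove local correctness for all these models together, with no condition on the sample sizes. We know of no earlier finite-sample guarantee at the nominal level for the mid-$p$ interval for an odds ratio. The proof is analytic. Its main ingredient is a sharp bound on the increments of the Mills ratio of a Bernoulli sum, which we derive from an inequality of Hillion and Johnson (2016).

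Section 2 defines the models and the criterion. Section 3 states the guarantee and bounds its conservatism, and Section 4 gives applications. Section 5 shows that natural relaxations of the assumptions make the result false. Section 6 concludes. Proofs are in the supplementary material that follows the references.

## 2. Locally correct confidence intervals for Bernoulli sums

Let $X$ take the values $0,1,\ldots,n$, where $1\le n\le\infty$, with
$$
P_\theta(X=x)=\frac{h_xe^{\theta x}}{Z(e^\theta)},\qquad Z(s)=\sum_xh_xs^x .
$$
Write $m(\theta)$ and $\sigma^2(\theta)$ for its mean and variance, so that $m'=\sigma^2$.

*Definition 1.* This is a *Bernoulli-sum family* if
$$
Z(s)=e^{w_0s}\prod_{i\ge1}(1+w_is),\qquad w_i\ge0,\quad 0<\sum_{i\ge0}w_i<\infty. \tag{1}
$$

Thus $X$ is distributed as a sum of independent Bernoulli variables with odds $w_ie^\theta$ and an independent Poisson variable with mean $w_0e^\theta$. For finite $n$, the condition is that the polynomial $Z$ has only real zeros. Shifting $X$ by an integer, or multiplying $Z$ by a constant, changes nothing below.

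An average over parameter values requires a scale. We use the measures
$$
\nu_\gamma(d\theta)=\sigma^{2\gamma}(\theta)\,d\theta,\qquad0\le\gamma\le1 .
$$
The choice $\gamma=0$ is uniform in the natural parameter, such as a log odds ratio. The choice $\gamma=\frac12$ is Jeffreys' measure, which is uniform on the variance-stabilising scale. The choice $\gamma=1$ is uniform in the mean.

Suppose a method gives the upper limit $u_x$ when $X=x$, where $u_0<u_1<\cdots$, and $u_n=\infty$ if $n$ is finite. Its coverage is 1 for $\theta\le u_0$. On the *cycle* $(u_k,u_{k+1}]$ its coverage is $C_u(\theta)=P_\theta(X>k)$. Similarly, lower limits $-\infty=l_0<l_1<\cdots$ have coverage $C_l(\theta)=P_\theta(X\le k)$ on the cycle $[l_k,l_{k+1})$.

*Definition 2.* The method gives *upper-tail LCC intervals* with level $1-\alpha$ on scale $\gamma$ if, for $0\le k<n$,
$$
\overline C_k=\frac{1}{\nu_\gamma(u_k,u_{k+1})}\int_{u_k}^{u_{k+1}}C_u\,d\nu_\gamma\ \ge\ 1-\alpha . \tag{2}
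$$
*Lower-tail LCC intervals* are defined in the same way from $C_l$. A method with both properties gives *equal-tail LCC intervals* with level $1-2\alpha$.

When $\gamma=0$, the average over an unbounded cycle is taken as a limit, and equals 1. For the binomial family with $\gamma=1$, Definition 2 is that of Garthwaite et al. (2021).

## 3. A guarantee for the mid-$p$ method

For $0<\alpha<\frac12$, the mid-$p$ limits are the unique solutions of
$$
P_{u_x}(X<x)+\tfrac12P_{u_x}(X=x)=\alpha\quad(x<n),\qquad
P_{l_x}(X>x)+\tfrac12P_{l_x}(X=x)=\alpha\quad(x>0). \tag{3}
$$
Our main result is the following.

**Proposition 1.** *Suppose $0<\alpha\le0.025$. In every Bernoulli-sum family, and on every scale $\gamma\in[0,1]$, the mid-$p$ method gives equal-tail LCC intervals with level $1-2\alpha$.*

Adding the inequalities (2) gives the same guarantee over any union of cycles. In particular, $\nu_\gamma$ has finite mass when $n<\infty$ and $\gamma>0$. The coverage of the two-sided interval, averaged over the whole parameter space, is then at least $1-2\alpha$.

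Exact intervals are also locally correct, but their error falls across a cycle from $\alpha$ to $\alpha-P(X=k+1)$. For large $\sigma$ this is a loss of order $1/\sigma$. The loss for the mid-$p$ method is of smaller order.

**Proposition 2.** *Suppose $0<\alpha\le0.05$. In every Bernoulli-sum family, and on every scale $\gamma\in[0,1]$, the mid-$p$ method satisfies*
$$
\overline C_k\le1-\alpha+\frac{8\alpha\log(1/\alpha)}{\sigma^2(u_k)}\qquad(0\le k<n).
$$
*The same bound holds for lower-tail cycles, with $\sigma^2(l_{k+1})$ in place of $\sigma^2(u_k)$.*

This limits what any competitor can gain. Let $u_x'$ be the mid-$p$ limits for a nominal error $\alpha'\in(\alpha,0.05]$, and suppose that
$$
\alpha'\{1-8\log(1/\alpha')/\sigma^2(u_k')\}>\alpha .
$$
Lowering either end of a cycle cannot raise its average coverage. Hence no LCC method with level $1-\alpha$ has both $u_k\le u_k'$ and $u_{k+1}\le u_{k+1}'$. At two consecutive outcomes, a competitor can therefore improve on mid-$p$ only by the equivalent of an $O(\sigma^{-2})$ change in the nominal level.

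## 4. Applications

Throughout this section $\alpha\le0.025$.

### 4.1 Proportions and rates

The binomial family has $Z(s)=(1+s)^n$, so its mid-$p$ intervals are locally correct for every $n$ on the logit, arcsine and proportion scales. Their mean coverage is at least nominal under every $\mathrm{Beta}(\gamma,\gamma)$ distribution with $0<\gamma\le1$, including the uniform and Jeffreys distributions.

The Poisson family has $Z(s)=e^s$. The three scales are then the logarithm of the mean, its square root and the mean itself.

Unequal $w_i$ in (1) give the total score in a Rasch model with known item difficulties, where $\theta$ is the ability of the respondent.

### 4.2 Odds ratios and rate ratios

Consider $K$ independent $2\times2$ tables with a common log odds ratio $\theta$. Table $j$ has group sizes $n_{1j},n_{2j}$ and $t_j$ successes in all. Given the margins, the total number of successes in the first groups has
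$$
Z(s)=\prod_{j=1}^K\ \sum_x\binom{n_{1j}}{x}\binom{n_{2j}}{t_j-x}s^x .
$$
Each factor has only real zeros (see Kou and Ying, 1996). So Proposition 1 applies to the conditional mid-$p$ interval for every $K$ and all margins for which the statistic is not constant. This includes a single table, matched case-control studies and meta-analyses of sparse tables. The coverage being averaged is conditional on the margins, and so does not involve the nuisance parameters.

For pairs of Poisson counts with known exposures and a common rate ratio, conditioning on the stratum totals gives a sum of independent binomial variables. Proposition 1 applies again.

With one pair there is also an unconditional statement. Write the two means as $\lambda p$ and $\lambda(1-p)$, and report the whole parameter space when both counts are zero. The distribution of the total does not depend on $p$. Hence, for every $\lambda$ and $0<\gamma\le1$, the unconditional coverage averaged over $p\sim\mathrm{Beta}(\gamma,\gamma)$ is at least $1-2\alpha$.

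## 5. Other levels, scales and families

The next result shows what happens at a lower confidence level, on a wider range of scales, and with log-concavity in place of (1).

**Proposition 3.**

(i) *For the Poisson family with $\alpha=0.05$ and $\gamma=0$, the mid-$p$ method is not locally correct. The same is true of the binomial family for all large $n$.*

(ii) *For one Bernoulli trial and $\alpha\le0.025$, equality holds in (2) when $\gamma=1$. Inequality (2) fails when $\gamma>1$. It also fails when $\gamma=1$ if the weight $\frac12$ in (3) is replaced by any $c\in(\alpha,\frac12)$.*

(iii) *For the geometric family, every $\alpha\in(0,\frac12)$ and every $\gamma\in[0,1]$, the mid-$p$ method has $\overline C_0\le1-\alpha\log3<1-\alpha$.*

Thus 95% is the lowest conventional level at which Proposition 1 holds, and Lancaster's weight of one half cannot be reduced.

## 6. Concluding comments

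Under the criterion of Garthwaite et al. (2021), the usual 95% and 99% mid-$p$ intervals for proportions, rates, rate ratios and odds ratios attain their stated levels, however sparse the data. The guarantee concerns averages over cycles. Coverage at an individual parameter value can still be below the nominal level.

We have not found the largest $\alpha$ up to which Proposition 1 holds, although it lies between $0.025$ and $0.05$. On the mean scale alone the range may be wider. The computations of Garthwaite et al. reach $\alpha=0.1$ for binomial samples with $n\le200$, and our proof does not cover $0.025<\alpha<0.1$.

---

## Supplementary material

### Proof of Proposition 1

**Reduction and notation.** For Propositions 1 and 2 it is enough to treat finite $n$. The polynomials
$$
(1+w_0s/N)^N\prod_{1\le i\le N}(1+w_is)
$$
converge to $Z$ locally uniformly in the complex plane. So their probabilities and variances converge locally uniformly in $\theta$, and their mid-$p$ limits converge. Averages over bounded cycles therefore converge. On the cycle $(-\infty,l_1)$, the average is 1 when $\gamma=0$. When $\gamma>0$, dominated convergence applies there because $\sigma^2\le e^\theta\sum_{i\ge0}w_i$.

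For finite $n$, replacing $(X,\theta)$ by $(n-X,-\theta)$ gives another Bernoulli-sum family and exchanges the tails. So we consider only upper limits.

Write $X=Y_1+\cdots+Y_n$, with $p_i=P(Y_i=1)$ and $q_i=1-p_i$. Primes denote derivatives in $\theta$ unless another argument is indicated, so $p_i'=p_iq_i$. Put $f_j=P(X=j)$ and $f_j^i=P(X-Y_i=j)$. Then $f_j'=(j-m)f_j$.

Fix $k$ with $0\le k<n$, and define the following functions of $\theta$:
$$
F=P(X\le k),\qquad D=-F',\qquad r=D/F,\qquad \mu=E(k-X\mid X\le k),
$$
$$
\delta=\frac{P(X\le k+1)}{f_{k+1}}-\frac{P(X\le k)}{f_k}.
$$
Thus $\delta$ is an increment of the Mills ratio. Since
$$
r=m-E(X\mid X\le k)=(1-F)\{E(X\mid X>k)-E(X\mid X\le k)\},
$$
we have
$$
r=m-k+\mu\ \ge\ 1-F. \tag{A.1}
$$

Lemmas A1–A3 bound $\delta$. Lemma A4 reduces all the scales to one, and Lemma A5 treats a cycle on that scale. Cycles on which $X$ is nearly constant are then handled separately.

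The first lemma is a form of the cubic inequality of Hillion and Johnson (2016). We include a short proof.

**Lemma A1.** Let $g_j=f_{j-1}/f_j$ for $1\le j\le n$, and $g_j=0$ for $j\le0$. Then $(g_j)_{j\le n}$ is convex. In particular, $g_0<g_1<\cdots<g_n$.

**Proof.** Use induction on $n$, the case $n=0$ being trivial. Add a trial with odds $w$, and put $G_j=1+wg_j$ for $j\le n$ and $G_{n+1}=\infty$. The new ratios satisfy
$$
w\tilde g_j=G_{j-1}(1-1/G_j)\qquad(j\le n+1).
$$
Fix $j\le n$, and put $G=G_j$ and $h=G_j-G_{j-1}\ge0$. The quantity $w(\tilde g_{j+1}-2\tilde g_j+\tilde g_{j-1})$ is non-decreasing in $G_{j-2}$ and in $G_{j+1}$. By the induction hypothesis these are at least $G-2h$ and $G+h$. Substituting these values gives the lower bound
$$
h\Big(\frac1{G-h}-\frac2G+\frac1{G+h}\Big)\ge0.\qquad\square
$$

The next lemma collects identities of a kind familiar from Stein's method.

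**Lemma A2.** Let $B_j=\sum_iq_iP(Y_i=1\mid X=j)$. Each $B_j$ is non-increasing in $\theta$, and $\sigma^2=EB_X$. For $0\le j<n$, we have $0\le B_{j+1}-B_j\le1$ and
$$
-\frac{d}{d\theta}P(X\le j)=\sum_ip_iq_if_j^i=B_{j+1}f_{j+1}=(m-j+B_j)f_j. \tag{A.2}
$$
Moreover, $\delta\ge\mu/r\ge0$.

**Proof.** The probabilities $P(Y_i=1\mid X=j)$ do not depend on $\theta$, and each $q_i$ decreases. Also $EB_X=\sum_iq_ip_i=\sigma^2$.

The odds of $Y_i=1$ given $X=j$ are $p_if_{j-1}^i/(q_if_j^i)$. They increase with $j$, by Lemma A1 applied to $X-Y_i$. The conditional probabilities sum over $i$ to $j$, so $B_{j+1}-B_j$ is a weighted mean of the $q_i$.

The first equality in (A.2) is the chain rule. The other two follow from $p_if_j^i=P(Y_i=1,X=j+1)$ and $q_if_j^i=P(Y_i=0,X=j)$. Finally, (A.1) and (A.2) give
$$
r\delta=r+B_{k+1}-(m-k+B_k)=\mu+B_{k+1}-B_k.\qquad\square
$$

**Lemma A3.** If $F<1/e$, then $\delta\le1/\log(1/F)$.

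Equality holds for a Poisson variable with $k=0$, so the bound is sharp.

**Proof.** We compare $X$ with a gamma distribution, and then compare that with an exponential distribution.

Put $\lambda=1/(g_{k+1}-g_k)$ and $s=\lambda g_k\ge0$. By Lemma A1, $g_{k+j}\ge(s+j)/\lambda$ for every integer $j\le n-k$. Taking $j=-k$ shows that $s\le k$. Define
$$
I_-=\lambda\int_0^1t^se^{\lambda(1-t)}dt,\qquad I_+=\lambda\int_1^\infty t^se^{\lambda(1-t)}dt .
$$
Then
$$
\frac{1-F}{f_k}\le\sum_{j\ge1}\frac{\lambda^j}{(s+1)\cdots(s+j)}=I_-,
$$
where the equality follows by repeated integration by parts. Also
$$
\frac F{f_k}\ge\sum_{j=0}^{\lceil s\rceil}\frac{s(s-1)\cdots(s-j+1)}{\lambda^j}\ge\int_0^\infty(1+v/\lambda)^se^{-v}dv=I_+ .
$$
The second inequality holds because the Taylor remainder of $(1+v/\lambda)^s$ after degree $\lceil s\rceil$ is non-positive.

It follows that $F\ge I_+/(I_++I_-)=S(\lambda)$, where $S$ is the survival function of a gamma variable $T$ with shape $s+1$ and unit scale. As $S$ is log-concave, $\log S(s+1)\ge E\log S(T)=-1$. Hence $F<1/e$ implies that $c=\lambda-s-1$ is positive. Consequently
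$$
\delta=1-(1-g_{k+1})F/f_k\ \le\ \delta_0:=1-cI_+/\lambda .
$$

The substitution $t=e^{v/c}$ gives
$$
\frac{cI_\pm}{\lambda}=\int_{\pm v>0}e^{-v-K(v)}dv,\qquad K(v)=\lambda(e^{v/c}-1-v/c).
$$
In particular, $0<\delta_0<1$. Let $K_1$ be the corresponding function for the parameters $s=0$, $\lambda_1=1/\delta_0$ and $c_1=\lambda_1-1$. For these parameters $I_+=1$ and $I_-=e^{\lambda_1}-1$. So the integrals over $v>0$ for $K$ and for $K_1$ both equal $1-\delta_0$. Therefore neither function can exceed the other throughout $v>0$.

If $c<c_1$, then $\lambda/c^j\ge(c+1)/c^j>(c_1+1)/c_1^j$ for all $j\ge2$. Comparing Taylor coefficients would give $K>K_1$ on $v>0$. Hence $c\ge c_1$, and $K''(v)/K_1''(v)$ is non-increasing in $v$.

Both functions have zero value and zero slope at the origin. The ratio $K''/K_1''$ is at least 1 there, since otherwise $K<K_1$ on $v>0$. So it is at least 1 for all $v\le0$, and $K\ge K_1$ on that half-line. It follows that $I_-/I_+\le e^{\lambda_1}-1$. Thus $F\ge e^{-1/\delta_0}$, which proves the lemma. $\square$

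From now on write $B=B_{k+1}$, so that $D=Bf_{k+1}$.

**Lemma A4.** For $0\le\gamma\le1$, the function $\sigma^{2\gamma}/B$ is non-decreasing on $\{\theta:m\ge k+1\}$.

**Proof.** We have $\sigma^{2\gamma}/B=(\sigma^2/B)^\gamma(1/B)^{1-\gamma}$, and $1/B$ is non-decreasing. So it suffices to take $\gamma=1$. Put $v_i=p_iq_i$. Then $(\sigma^2)'=\sum_lv_l(2q_l-1)$ and $B'f_{k+1}=-\sum_iv_if_k^i\,p_i$, so
$$
\sigma^2D\,\{\log(\sigma^2/B)\}'=\sum_{i,l}v_iv_lf_k^i\,(2q_l-q_i).
$$
The diagonal terms are non-negative.

For $i\ne l$, let $\phi_0$ and $\phi_1$ be the probabilities that $X^*=X-Y_i-Y_l$ equals $k$ and $k-1$. Put $s=q_i+q_l$ and $Q=q_i^2+q_l^2-q_iq_l$, so that $0\le Q\le s^2$. Since $f_k^i=q_l\phi_0+p_l\phi_1$, the terms $(i,l)$ and $(l,i)$ add to $v_iv_l$ times
$$
2Q(\phi_0-\phi_1)+s\phi_1. \tag{A.3}
$$
This is non-negative if $\phi_0\ge\phi_1$.

Suppose instead that $\phi_0<\phi_1$. The mean of $X^*$ is at least $k-1+s$, so both $k-1$ and $k$ are in its support. Lemma A2, applied to $X^*$, gives
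$$
\frac{\phi_0}{\phi_1}\ge\frac{s+B^*_{k-1}}{1+B^*_{k-1}}\ge\min(s,1).
$$
Hence $s<1$, and (A.3) is at least $s\phi_1\{1-2s(1-s)\}\ge0$. $\square$

In the rest of the proof, $\psi(t)=t-1-\log t$.

**Lemma A5.** Let $0<y\le1$ and $0<z<1$. Let $R$ be positive and non-decreasing on $[1-z,1+y]$, with $R(t)/t$ non-increasing. Suppose that $R(1-z)=2z$ and
$$
N:=\frac{1+y}{R(1+y)}\le\frac{1-y}{2y}+\frac1{\log\{40/(1+y)\}}. \tag{A.4}
$$
Then $\int_{1-z}^{1+y}(t-1)R(t)^{-1}dt\le0$.

**Proof.** If $0\le v\le\min(y,z)$, the integral over $[1-v,1+v]$ is non-positive because $R$ is non-decreasing. Also $(1-z)/(2z)\le t/R(t)\le N$ throughout. So it suffices to find one such $v$ with
$$
N\{\psi(1+y)-\psi(1+v)\}\le\frac{1-z}{2z}\{\psi(1-z)-\psi(1-v)\}. \tag{A.5}
$$
If $z\ge y$, take $v=y$. Assume now that $z<y$.

As $1/\log20<0.334$, the left side of (A.5) is at most
$$
\Big(\frac{1-y}{2y}+0.334\Big)\{\psi(1+y)-\psi(1+v)\}.
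$$
Since $\psi(1+y)\le y^2/(2+y)$, the derivative of this expression in $y$ is at least
$$
\frac{3-y}{6(1+y)}-\frac1{2(2+y)}=\frac{(1-y)(3+y)}{6(1+y)(2+y)}\ge0 .
$$
Setting $y=1$ therefore gives
$$
\text{left side of (A.5)}\ \le\ 0.334\{\psi(2)-\psi(1+v)\}. \tag{A.6}
$$

When $v=0$, the right side of (A.5) is
$$
H(z)=\frac{(1-z)\psi(1-z)}{2z}=\frac z4-\sum_{j\ge2}\frac{z^j}{2j(j+1)} .
$$
This function is concave, with $H(0.59)=0.1047\ldots$ and $H(0.75)=0.1060\ldots$. In particular, it increases on $(0,0.59]$. We consider three ranges of $z$.

(i) Suppose $z<0.59$, and take $v=0$. Put $z_0=1/(1+2N)$, so that $z_0\le z$. By (A.4), $1/0.59<1/z_0\le1/y+0.668$, which gives $y<0.974$. Then $40/(1+y)>e^3$, and a second use of (A.4) gives
$$
z_0\ge z_1:=\frac{3y}{3+2y}.
$$
The difference $\psi(1-z_1)-\psi(1+y)$ vanishes at $y=0$, and its derivative in $y$ is
$$
\frac{y}{1+y-4y^3/27}-\frac y{1+y}\ge0 .
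$$
Hence $N\psi(1+y)\le N\psi(1-z_0)=H(z_0)\le H(z)$.

(ii) Suppose $0.59\le z\le0.75$, and take $v=0$. Then $H(z)>0.104$, while the bound in (A.6) is $0.334(1-\log2)<0.103$.

(iii) Suppose $z>0.75$. Put $\epsilon=1-z$ and take $v=1-e\epsilon$, which lies in $(0,z)$. The bound in (A.6) is
$$
0.334\{e\epsilon+\log(1-e\epsilon/2)\}\le0.334\,(e\epsilon/2)(1-e\epsilon/4).
$$
The right side of (A.5) is $\epsilon\{1-(e-1)\epsilon\}/\{2(1-\epsilon)\}$. So we need
$$
0.334\,e\,(1-e\epsilon/4)(1-\epsilon)\le1-(e-1)\epsilon\qquad(0\le\epsilon\le\tfrac14).
$$
The left side is convex and the right side is linear, so it is enough to check the endpoints. At $\epsilon=0$ the two sides are $0.907\ldots$ and $1$. At $\epsilon=\frac14$ they are $0.565\ldots$ and $0.570\ldots$. $\square$

**Completion of the proof.** Put $a=u_k$ and $b=u_{k+1}$. We must show that
$$
\int_a^b(F-\alpha)\,\sigma^{2\gamma}d\theta\le0. \tag{A.7}
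$$
By (3), there are $y\in(0,1]$ and, when $b$ is finite, $z\in(0,1)$ such that
$$
F(a)=\alpha(1+y),\quad f_k(a)=2\alpha y,\qquad F(b)=\alpha(1-z),\quad f_{k+1}(b)=2\alpha z. \tag{A.8}
$$
In particular, $F\le2\alpha\le0.05$ for $\theta\ge a$.

The function $F-\alpha$ changes sign once, from positive to negative, at some $\theta^*\in(a,b)$. If $\chi$ is positive and non-decreasing, then $(F-\alpha)\chi\le(F-\alpha)\chi(\theta^*)$. So an inequality of the form (A.7) is preserved when its weight is multiplied by such a function $\chi$. We call this *reweighting*.

*Case 1: $m(a)\ge k+1$.* Here $k+1<n$, so $b$ is finite. Use $t=F/\alpha$ as the variable, and put $R(t)=f_{k+1}/\alpha$. As $\theta$ increases from $a$, the variable $t$ decreases, $f_{k+1}$ does not increase, and $f_{k+1}/F$ increases. So $R$ has the monotonicity properties required in Lemma A5.

By (A.8), $R(1-z)=2z$ and
$$
N=\frac{F(a)}{f_{k+1}(a)}=\frac{F(a)}{f_k(a)}-1+\delta(a)=\frac{1-y}{2y}+\delta(a).
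$$
Since $F(a)\le(1+y)/40$, Lemma A3 gives (A.4). Now $B\,d\theta=-dt/R(t)$, so Lemma A5 yields
$$
\int_a^b(F-\alpha)B\,d\theta\le0 .
$$
Lemma A4 and reweighting give (A.7).

*Case 2: $m(a)<k+1<n$.* Put $W=X-k-1$, with positive and negative parts $W_+$ and $W_-$. At $\theta=a$, Lemmas A2 and A3 and (A.1) give $\mu\le0.334r$ and $r<1+\mu$. So $\mu<0.502$, and at $a$ we have
$$
D\le EW_-=(1+\mu)F<0.076,\qquad P(W\ge1)\le EW_+<EW_-<0.076 .
$$
Hence $f_{k+1}(a)>0.874$ and $B(a)<0.087$.

Both $B$ and $EW_-$ are non-increasing in $\theta$. So Lemma A2 gives, for all $\theta\ge a$,
$$
\sigma^2=EB_X\le B+EW_+=B+EW_-+m-k-1\ \le\ V:=m-k-1+0.17 .
$$
The function $V$ is positive and increasing, with $V(a)<0.17$ and $V'=\sigma^2\le V$. Thus $V\le0.17e^{\theta-a}$. By (A.1), $r\ge0.95$, so
$$
F\le2\alpha e^{-0.95(\theta-a)}\le\alpha(V_0/V)^{0.95},\qquad\text{where }V_0^{0.95}=2(0.17)^{0.95}<0.38. \tag{A.9}
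$$
At $b$ we have $P(W\ge1)\ge1-2\alpha$, so $V(b)\ge0.95-0.076+0.17>1$. Hence $V(\theta_0)=V_0$ for some $\theta_0\in(a,b)$.

On $(a,\theta_0)$ we have $\sigma^2\le V_0$. The first bound in (A.9) then gives
$$
\int_a^{\theta_0}(F-\alpha)\sigma^{2\gamma}d\theta\le\alpha V_0^\gamma\int_0^\infty(2e^{-0.95s}-1)_+\,ds=\frac{\alpha V_0^\gamma}{0.95}\,\psi(2).
$$
On $(\theta_0,b)$ we have $F\le\alpha$ and
$$
\sigma^{2\gamma}d\theta=\sigma^{2\gamma-2}dV\ge V^{\gamma-1}dV\ge V_0^\gamma\,dV/V .
$$
The second bound in (A.9) then gives
$$
\int_{\theta_0}^b(\alpha-F)\sigma^{2\gamma}d\theta\ge\alpha V_0^\gamma\int_{V_0}^1\{1-(V_0/V)^{0.95}\}\frac{dV}V=\frac{\alpha V_0^\gamma}{0.95}\,\psi(V_0^{0.95}).
$$
As $\psi(V_0^{0.95})>\psi(0.38)>0.34>\psi(2)$, inequality (A.7) follows.

*Case 3: $k+1=n$.* Now $b=\infty$ and $F=1-\prod_ip_i\le0.05$. Every $q_i$ is at most $0.05$, so $\sigma^2$ decreases on $(a,\infty)$. Reweighting by $\sigma^{2\gamma-2}$ reduces (A.7) to the case $\gamma=1$.

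Put $M=n-X$ and $\lambda=EM=\sum_iq_i$. Then $\sigma^2d\theta=-d\lambda$ and $\lambda\le-\log0.95<0.052$. Let $S_j=E\binom Mj$ be the elementary symmetric functions of the $q_i$, so that $S_3\le\lambda S_2/3$. Write $\lambda_a=\lambda(a)$ and $S=S_2(a)$.

Each ratio $q_i(\theta)/q_i(a)$ lies between $e^{a-\theta}$ and $e^{a-\theta}/0.95$. Hence $S_2\ge0.9(\lambda/\lambda_a)^2S$. Bonferroni's inequality now gives
$$
F\le\lambda-S_2+S_3\le\lambda-0.88(\lambda/\lambda_a)^2S .
$$
From (3), and because $(M-2)_+\le\binom M3$,
$$
2\alpha=E_a\min(M,2)=\lambda_a-E_a(M-2)_+\ge\lambda_a-\lambda_aS/3 .
$$
Combining the last two displays,
$$
\int_0^{\lambda_a}(F-\alpha)\,d\lambda\le\lambda_aS\Big(\frac{\lambda_a}6-\frac{0.88}3\Big)\le0 .
$$
This completes the proof of Proposition 1. $\square$

### Proof of Proposition 2

Keep the notation above. Now $F\le0.1$ on the cycle. Put $L=\log(1/\alpha)$ and $\xi=\sqrt L/\sigma(a)$. We must show that the $\nu_\gamma$-average of $t=F/\alpha$ over the cycle is at least $1-8\xi^2$. We may assume that $\xi^2<1/8$.

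If the mean of a Bernoulli sum is an integer, then it is a median (Jogdeo and Samuels, 1968). By monotonicity in $\theta$, it follows that $P(X\le j)<\frac12$ implies $m>j$.

We first bound $y$, with all quantities evaluated at $a$. For $0<s<3$, Jensen's inequality and Bernstein's bound on the moment generating function give
$$
Fe^{sr}\le Ee^{s(m-X)}\le\exp\Big\{\frac{\sigma^2s^2}{2(1-s/3)}\Big\}.
$$
Using $F\ge\alpha$ and optimising over $s$, we obtain
$$
r\le\sigma\sqrt{2L}+L/3\le1.533\,\xi\sigma^2 .
$$
Since $m>k$, we have $\mu\le r$. By Lemma A2, $m-j+B_j$ is non-increasing in $j$, with steps of size at most 1. Hence
$$
\sigma^2=E(m-X+B_X)\le m-k+B_k+\mu F\le rF/f_k+0.1r .
$$
It follows that
$$
\frac{2y}{1+y}=\frac{f_k}F\le\frac r{\sigma^2-0.1r}\le1.63\,\xi<0.58 ,
$$
and so $y\le1.15\,\xi<0.41$.

Next we bound $z$. As $\delta\ge0$, we have $f_{k+1}(a)/F(a)\le2y/(1-y)<1.4$. So $P_a(X\le k+1)<\frac12$, and $m(a)>k+1$. Therefore $b$ is finite and $f_{k+1}$ decreases on the cycle. By (A.8),
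$$
z\le\frac{y(1+y)}{1-y}<1. \tag{A.10}
$$

In the variable $t$, the measure $\nu_\gamma$ has density proportional to $\sigma^{2\gamma}/D$. We have $(\log\sigma^2)'\le1$ and $(\log B)'\ge-1$. The latter gives $(\log D)'\ge k-m\ge-r$. Since $r\ge0.9$,
$$
\{\log(F^3\sigma^{2\gamma}/D)\}'\le1-2r<0 .
$$
So the density is $t^{-3}$ times an increasing function of $t$. The mean of $t$ is therefore at least its mean under the density proportional to $t^{-3}$ on $[1-z,1+y]$. That mean is the harmonic mean of the two endpoints. By (A.10) it is at least
$$
1-\frac{y^2(2+y)}{1-y-y^2}\ge1-6y^2\ge1-8\xi^2.\qquad\square
$$

### Proof of Proposition 3

(i) Let $\lambda=e^\theta$ be the Poisson mean. On the first cycle the error is $e^{-\lambda}$. The cycle runs from $\lambda=\log10$ to the root of $e^{-\lambda}(1+\lambda/2)=0.05$, which is less than $4.114$. Extending the cycle to $4.114$ lowers its average error. With $E_1(x)=\int_x^\infty e^{-s}s^{-1}ds$, the average error is therefore at least
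$$
\frac{E_1(\log10)-E_1(4.114)}{\log(4.114/\log10)}>\frac{0.03238-0.00330}{0.5804}>0.0501 .
$$
The binomial statement follows because $(1+s/n)^n\to e^s$ and $\nu_0$ is invariant under shifts of $\theta$.

(ii) Let $q=P(X=0)$. With weight $c$ on the observed outcome, the only upper-tail cycle is $0<q<\alpha/c$, and the error on it is $q$. Its uniform average is $\alpha/(2c)$. This equals $\alpha$ when $c=\frac12$ and exceeds $\alpha$ when $c<\frac12$. When $c=\frac12$ and $\gamma>1$, the density $\{q(1-q)\}^{\gamma-1}$ of $\nu_\gamma$ increases strictly on $(0,2\alpha)$. So the average error again exceeds $\alpha$.

(iii) Let $P(X=x)=p(1-p)^x$, so that $\theta=\log(1-p)$ and $\sigma^2=(1-p)/p^2$. On the first cycle the error is $p$. The cycle is $p_1\le p<2\alpha$, where $p_1(3-p_1)/2=\alpha$, so $p_1>2\alpha/3$.

In the variable $p$, the density of $\nu_\gamma$ is $p^{-2}\{p^2/(1-p)\}^{1-\gamma}$. This is $p^{-2}$ times a non-decreasing function. The average error is therefore at least
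$$
\int_{2\alpha/3}^{2\alpha}p^{-1}dp\Big/\int_{2\alpha/3}^{2\alpha}p^{-2}dp=\alpha\log3.\qquad\square
$$
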